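# A Short Proof of the PropeRBoost Payment Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

PropeRBoost (Radanovic and Faltings 2016) multiplies a crowd worker's payment by a factor that depends on her reputation. Its main guarantee is that a proficient, honest worker loses only a bounded expected amount to this scaling, however long she participates. We prove the guarantee by estimating one negative moment of the reputation and summing one geometric series. The proof uses no tail inequality or integral, works under the original hypotheses, and gives a smaller bound. We also give brief proofs of the guarantees against low quality work, one of which closes a gap in the published argument.

## Introduction

A requester who cannot fine her workers has few ways of making careless work unprofitable, since a guess is sometimes correct and must then be paid. Multiplicative rules help by letting a mistake reduce the reward for other tasks. Shah and Zhou (2015) apply such a rule to gold questions within a batch. Radanovic and Faltings (2016) apply one over time, drawing on reputation systems such as the influence limiter (Resnick and Sami 2007). Their mechanism, PropeRBoost, pays a worker with reputation $\rho$ the fraction $\rho/(1+\rho)$ of her nominal reward.

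Paying little to everyone would already deal with careless workers, so the central issue is whether good workers receive nearly their full pay. Theorem 2 of Radanovic and Faltings shows that they do. It has the longest proof in their paper, and we regard it as the main theorem. That proof, the only one we know of, introduces a moving threshold for the reputation. It applies Markov's inequality to the scale and Hoeffding's inequality to the probability of missing the threshold. This leaves two sums, one estimated by a logistic integral and the other by a geometric series.

**Contribution:** We show that the threshold and the tail probability are unnecessary. If $h\in(0,1)$ is the expected growth of the log-reputation per round, then the withheld fraction of the payment satisfies

$$\frac{1}{1+\rho}\le \rho^{-h}.$$

The right side is a product over rounds, and its expectation decays geometrically. Summing proves the theorem. We also prove the other two theorems of the original paper, keeping their numbering, and assume none of its lemmas.

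The tools are classical. Exponential moments were used for sums by Chernoff (1952) and for occupation times under a drift condition by Hajek (1982). They also underlie Hoeffding's inequality, so the saving here comes from applying them directly to the withheld payment. Bounding a posterior probability by a fractional power of the odds is familiar from hypothesis testing (Hellman and Raviv 1970). Treating an initial phase separately is common in stochastic online learning (e.g., Mourtada and Gaïffas 2019). Steps retained from the original analysis are marked where they occur.

## Preliminaries

We use the model of Radanovic and Faltings (2016) and follow one worker through rounds $t=1,2,\dots$. Each task has a binary correct answer $\theta$, which we encode as $\pm1$. The worker reports $X$, and the mechanism forms an estimate $\hat\theta$. The report is correct with probability $p_t\in[0,1]$, the worker's *proficiency*, which she may choose in light of the past. The estimate is correct with probability $q>\frac12$.

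Let $\mathcal H_t$ be the history before round $t$, together with the choice of $p_t$. Given $\mathcal H_t$, the answer $\theta$ and the two correctness events are independent, and $\theta$ follows a fixed prior with bias $\gamma=(\mathbb E\theta)^2<1$. The designer fixes thresholds $p_u>p_l\ge\frac12$ for good and acceptable proficiency.

### Score Function

A report $X=z$ has estimated performance $\hat\pi=\mathbb 1_{\hat\theta=z}-b$. The baseline $b\in[0,1]$ is the prior probability $\Pr(\hat\theta=z)$ or an unbiased estimate of it. Put

$$c=2(1-\gamma)\left(q-\tfrac12\right),\qquad A=\frac{c}{1+c\,(p_l-\frac12)},\qquad \alpha=A\left(p_l-\tfrac12\right),$$

so that $0\le\alpha<1$ and $(1-\alpha)c=A>0$. The *score* in round $t$ is $s_t=(1-\alpha)\hat\pi-\alpha$. If the round contains several tasks, their scores are averaged.

**Proposition 1.** *The scores satisfy $|s_t|\le1$ and $\mathbb E(s_t\mid\mathcal H_t)=A(p_t-p_l)$.*

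*Proof.* The first claim follows from $|\hat\pi|\le1$. For the second, condition on $\mathcal H_t$ and use $\mathbb 1_{\hat\theta=z}=(1+z\hat\theta)/2$:

$$\mathbb E\hat\pi=\tfrac12\left(\mathbb E(X\hat\theta)-\mathbb EX\,\mathbb E\hat\theta\right)=\tfrac12(2p_t-1)(2q-1)(1-\gamma)=c\left(p_t-\tfrac12\right).$$

The mean score is therefore $A(p_t-\frac12)-\alpha=A(p_t-p_l)$. □

### Elementary Inequalities

Besides $1+u\le e^u$, we need

$$e^u\le1+u+u^2\quad(|u|\le1),\qquad\qquad \ln(1+u)\ge u-u^2\quad\left(u\ge-\tfrac12\right).\tag{1}$$

The first holds because $\sum_{k\ge2}1/k!<1$. In the second, the difference between the two sides vanishes at $0$, and its derivative $u(1+2u)/(1+u)$ has the sign of $u$ for $u>-\frac12$.

## Analysis of PropeRBoost

The mechanism has parameters $\rho_0>0$ and $\eta\in(0,\frac12]$. It maintains a reputation $\rho_t$ and a *scale* $\sigma_t$ by the rules

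$$\rho_1=\rho_0,\qquad \sigma_t=\frac{\rho_t}{1+\rho_t},\qquad \rho_{t+1}=\rho_t(1+\eta s_t).$$

In round $t$ the worker receives $\sigma_tP_t$, where $P_t\in[0,B]$ is her nominal payment. Since $|\eta s_t|\le\frac12$, the reputation stays positive.

### Property 1: Limited Loss to the Requester

The requester's gain in round $t$ is defined as $\sigma_t(p_t-p_l)$. The following argument is that of Radanovic and Faltings, written in multiplicative form. A similar calculation appears in the analysis of the Prod forecaster (Cesa-Bianchi, Mansour, and Stoltz 2007). It is not needed for the main theorem.

**Theorem 1.** *For every worker strategy and every $T$,*

$$\mathbb E\sum_{t=1}^T\sigma_t(p_t-p_l)\ge-\frac{\rho_0}{A\eta}.$$

*Proof.* The update rule gives $1+\rho_{t+1}=(1+\rho_t)(1+\eta\sigma_ts_t)$. Hence

$$1\le1+\rho_{T+1}\le\exp\Big(\rho_0+\eta\sum_{t=1}^T\sigma_ts_t\Big).$$

The exponent is thus nonnegative. Take its expectation, using Proposition 1 and the fact that $\mathcal H_t$ determines $\sigma_t$. □

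### Property 2: Nearly Full Payments for Good Work

We come to the main theorem. As in the original analysis, an honest worker of fixed proficiency has independent scores, and

$$h=\mathbb E\ln(1+\eta s_t)$$

is the same in every round.

**Theorem 2.** *Let an honest worker have proficiency $p>p_u$ in every round, and suppose that*

$$0<\eta\le\begin{cases}\frac12&\text{if }\operatorname{Var}(s_t)<\mathbb Es_t,\\[2pt] \min\left(\frac12,\,A(p_u-p_l)\right)&\text{otherwise.}\end{cases}$$

*Then $h>0$. With $L=\ln\frac{\rho_0+1}{\rho_0}$, we have for every $T$*

$$\mathbb E\sum_{t=1}^T(1-\sigma_t)\;\le\;\frac{2L}{h}+1+\frac{2}{h^2}\;\le\;\frac{2L}{h}+\frac{e^{-h^2/4}}{1-e^{-h^2/4}}.$$

The rightmost expression is the published bound.

*Proof.* We check that $h>0$ as Radanovic and Faltings do. Let $\mu=\mathbb Es_t=A(p-p_l)\in(0,1]$. In the first case $\mathbb Es_t^2<\mu+\mu^2\le2\mu$, and in the second $\eta<\mu$. Either way $\eta\,\mathbb Es_t^2<\mu$, so (1) gives $h\ge\eta\mu-\eta^2\,\mathbb Es_t^2>0$.

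Now let $Y_t=\ln(1+\eta s_t)$. Since $|Y_t|\le\ln2$, we have $h<1$ and $Y_t^2\le\frac12$. By (1),

$$\mathbb Ee^{-hY_t}\le1-h\,\mathbb EY_t+h^2\,\mathbb EY_t^2\le1-\frac{h^2}{2}=:r.\tag{2}$$

Because $\rho^h\le\max(1,\rho)\le1+\rho$, independence yields, for all $t\ge0$,

$$\mathbb E(1-\sigma_{t+1})=\mathbb E\frac1{1+\rho_{t+1}}\le\mathbb E\rho_{t+1}^{-h}\le\rho_0^{-h}\,r^t.\tag{3}$$

For $N=\lceil2L/h\rceil$ we have $r^N\le e^{-hL}\le\rho_0^h$. Bound each of the first $N$ terms by $1$ and the remaining terms by (3):

$$\mathbb E\sum_{t=1}^T(1-\sigma_t)\le N+\sum_{t\ge N}r^{t-N}=N+\frac2{h^2}\le\frac{2L}h+1+\frac2{h^2}.$$

Finally, $1-e^{-u}\le u$ and $h<1$ give

$$\frac{e^{-h^2/4}}{1-e^{-h^2/4}}=\frac1{1-e^{-h^2/4}}-1\ge\frac4{h^2}-1\ge1+\frac2{h^2}.\qquad\square$$

Our sum includes the scale used before the first update. The published proof starts after that update. This convention is also covered, since the terms are nonnegative and $T$ is arbitrary.

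Independence was used only to multiply the estimates (2). If a worker adapts to her history but keeps $\mathbb E(Y_t\mid\mathcal H_t)\ge h$ for some constant $h>0$, then (2) holds conditionally on $\mathcal H_t$. Inequality (3) follows by induction, and she obtains the same guarantee.

### Property 3: Vanishing Payments for Poor Work

For a worker who is consistently below the acceptable level, no separate calculation is required.

**Proposition 2.** *If $p_t\le p<p_l$ in every round, then for every $T$,*

$$\mathbb E\sum_{t=1}^T\sigma_tP_t\le\frac{B\rho_0}{A\eta\,(p_l-p)}.$$

*Proof.* Theorem 1 gives $(p_l-p)\,\mathbb E\sum_{t=1}^T\sigma_t\le\rho_0/(A\eta)$, and $P_t\le B$. □

The last guarantee concerns a worker who is poor only on average. Its published proof infers from convergence of the average proficiency that the individual proficiencies eventually stay below $p_l$. This fails, for example, when $p_l=0.8$ and $p_t$ alternates between $\frac12$ and $1$. The statement is nevertheless true, and a standard exponential supermartingale proves it for all adaptive strategies.

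**Theorem 3.** *Suppose that $\frac1T\sum_{t=1}^Tp_t$ converges, almost surely or just in probability, to a possibly random limit $\hat p<p_l$. Then*

$$\lim_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E(\sigma_tP_t)=0.$$

*Proof.* Put $D_t=\sum_{i=1}^t(p_l-p_i)$ and $M_t=\rho_{t+1}e^{\eta AD_t}$. With $u=\eta A(p_t-p_l)$, Proposition 1 gives

$$\mathbb E(M_t\mid\mathcal H_t)=M_{t-1}(1+u)e^{-u}\le M_{t-1}.$$

Thus $\mathbb EM_t\le M_0=\rho_0$. Since $\sigma_{t+1}\le\min(1,M_te^{-\eta AD_t})$,

$$\mathbb E\sigma_{t+1}\le\Pr\left(D_t<\sqrt t\right)+\rho_0\,e^{-\eta A\sqrt t}.$$

Both terms tend to zero, the first because $D_t/t\to p_l-\hat p>0$ in probability. Hence $\mathbb E(\sigma_tP_t)\le B\,\mathbb E\sigma_t\to0$, and the averages tend to zero as well. □

## Conclusion

The reputation in PropeRBoost is a product over rounds, so its powers can be estimated one round at a time. A negative power bounds what is withheld from a good worker, which reduces the main theorem to inequalities (2) and (3) and a geometric series. The first power bounds what is paid to a poor worker, which establishes the long-run guarantee for adaptive strategies.
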